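\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\dH}{d_{\mathsf H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

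\title{Confidence-Based Decoding is Nearly Instance-Optimal:\\
A Source Coding Theorem for Diffusion Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion language model can unmask many tokens per forward pass, and how many
it can safely unmask depends on the target distribution. Cai and Li (2026) showed
that an entropy-based decoder is accurate on every target, without prior
knowledge, using a number of passes nearly proportional to the target's entropy.
We show that no sampler with such a guarantee can be much faster on \emph{any}
target with concentrated surprisal, provided it tolerates an inverse-polynomial
error in the mask predictor.

More generally, we determine the cost of every individual distribution $p$. Among
samplers that are accurate on all targets up to $D$ wrong tokens, the least
number of passes used on $p$ is the rate--distortion function $R_p(D)$. This
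holds up to logarithmic factors, an arbitrarily small relative change in $D$, and
a constant factor in the failure probability. The lower bound covers all
algorithms, including those designed for $p$. The upper bound is attained by a
single confidence-based decoder that needs only a small average training error.
We also prove matching bounds for unmasking decoders under Kullback--Leibler
error at least one, and we show that the characterization is false for predictors
of infinite precision.
\end{abstract}

\tableofcontents

\section{Introduction}

Masked diffusion language models (DLMs) generate a sequence of $L$ tokens by
repeatedly calling a \emph{mask predictor} \citep{sahoo,shi,nie}. One forward
pass takes a partially masked sequence and returns a conditional marginal for
every masked position. Filling several positions from one pass saves computation
but ignores the dependence among them. The basic theoretical problem is to find
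how many passes an accurate sample requires.

\paragraph{Two kinds of guarantees.}
Existing answers differ in what the sampler must know about the target $p$.
\begin{itemize}
\item \textbf{Guarantees with prior knowledge.} The error of a random unmasking
schedule is controlled by measures of dependence, such as the total correlation
or the dual total correlation \citep{licai,ccl,lz,zhaocai,dhw}. Schedules fitted
to a particular target can be much shorter still \citep{wen}. To reach a
\emph{prescribed} accuracy, however, one must know enough about $p$ to choose the
schedule or its length.
\item \textbf{Guarantees without prior knowledge.} Practical decoders choose how
much to unmask from the predictor's own confidence \citep{benhamu,fastdllm}.
\citet{caili} proved that one such rule, given the exact conditionals, has
Kullback--Leibler (KL) error at most $\kappa$ on \emph{every} target. Only its
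cost depends on the target, through the bound $\wt O(1+H(p)/\kappa)$, where
$H(p)$ is the entropy.
\end{itemize}

The second kind matters in deployment, where each prompt defines a new target.
Yet entropy looks like the wrong measure of cost. It is never smaller than the
dual total correlation, and it is largest for independent uniform tokens, which
could all be drawn in one pass. One may hope that better confidence scores,
lookahead, independence tests or remasking would recognize favorable targets and
finish sooner on them. Worst-case lower bounds do not decide this, since they
concern particular hard families. We therefore ask:
\begin{center}
\emph{For each individual distribution, how many forward passes does the best
prior-free sampler need,\\ and does confidence-based decoding attain this number?}
\end{center}

\subsection{Our contributions}

We answer both questions up to logarithmic factors. Call a sampler
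\emph{reliable} if, for every target and every predictor of inverse-polynomial
accuracy, its output is within $D$ tokens of a true sample with probability at
least $1-\veps$. The case $D=0$ is accuracy in total variation. Let $R_p(D)$ be
the logarithm of the number of Hamming balls of radius $D$ needed to cover most
of the mass of $p$. For constant $\veps$ and \emph{every} $p$, the least number
of passes that a reliable sampler can use on $p$ is
\[
\wt\Theta\big(1+R_p(D)\big),
\]
with the slack in $D$ and $\veps$ specified in Theorem~\ref{thm:main}. Thus the
cost of generating from a source is the cost of compressing it. The result has
two halves.
\begin{itemize}
\item \emph{A converse for every target and every algorithm}
(Theorem~\ref{thm:converse}). The sampler may be designed for $p$, query
arbitrary contexts, and revise tokens. A version of the bound holds even if the
sampler is only required to output a sequence of positive probability.
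\item \emph{One decoder that matches it on all targets}
(Theorem~\ref{thm:lossy}). It sets its pace from the predicted entropies and
stops once a greedy draft has passed a test. It needs only a small average
training error, with no assumption that the predictor is calibrated or
consistent.
\end{itemize}
In the KL setting of \citet{caili}, we extend their rate to learned predictors
(Theorem~\ref{thm:kl}). We also show that for $\kappa\ge1$ no unmasking decoder
improves it by more than logarithmic factors on any target whose surprisal is
moderately concentrated (Theorem~\ref{thm:kl-lower}). These results address the
questions on training error and on lower bounds raised in that paper. Finally,
Proposition~\ref{prop:exact} shows that some tolerance to predictor error is
necessary for the converse.

\subsection{Other related work}

\paragraph{Query lower bounds.}
\citet{ccl} proved a worst-case linear lower bound by hiding a code of unknown
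dimension in the uniform distribution, and extended it to families with a
prescribed information curve. \citet{xunprice} proved lower bounds for Gaussian
diffusion by planting a random codebook of log-uniform size and coupling the
sampler to a run without the codebook. \citet{chenwang} used uniformly random
codebooks to obtain an $\wt\Omega(L)$ bound for masked diffusion with an
approximate oracle. Our converse uses the planting and coupling method of these
last two papers. We draw the codebook from the arbitrary target itself, and we
locate the informative queries by the \emph{probability} of their context instead
of the noise level. This gives a bound on the cost of each given distribution.

\paragraph{Bounds for a given target.}
\citet{fu} bounded the number of rounds from below by the surprisal of the
output, for decoders obeying a specific confidence threshold.
Theorem~\ref{thm:converse}(i) establishes a form of their ``bits-to-rounds''
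principle for all algorithms. \citet{wen} studied the best deterministic
unmasking rule for a \emph{known} target and showed that its cost is not
determined by entropy. For example, it is of order $\log\log L$ for a mixing
binary Markov chain, whereas our results give $\wt\Theta(L)$ for reliable
samplers. \citet{wainwright} certifies schedules using samples of the data, a
resource that our samplers do not have.

\paragraph{Approximate generation and early stopping.}
\citet{feng} showed that the cost of masked diffusion depends on whether errors
are counted per token or per sequence. \citet{aghapour} gave rate--distortion
upper bounds for Gaussian diffusion. Committing all remaining tokens once a draft
appears settled was proposed empirically by \citet{prophet}. Our test of drafts
follows the online-to-batch idea of \citet{littlestone}, and the notion of
instance optimality is due to \citet{fagin}.

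\subsection{Notation}

The vocabulary $\bX$ has size $V\ge2$, the length is $L\ge2$, and
$\Lambda:=\log(LV)>1$. Logarithms are natural unless a base is shown. We write
$\dH$ for Hamming distance and $B_D(y)$ for the Hamming ball of radius $D$ about
$y$. A \emph{context} $z$ is a sequence in which some positions are masked, and
$[z]\subseteq\bX^L$ is its set of completions. For a distribution $p$ on $\bX^L$
we put $p(z):=p([z])$. If $p(z)>0$, then $p^i(\cdot\mid z)$ is the conditional
law of token $i$ given $[z]$. The symbol $\avg$ denotes an arithmetic mean, $C$
an absolute constant, and $a\wedge b=\min\{a,b\}$. The notations
$\wt O,\wt\Omega,\wt\Theta$ hide powers of $\Lambda$.

\section{Preliminaries}

\paragraph{Mask predictors.}
A predictor $f$ assigns a distribution $f^i(\cdot\mid z)$ on $\bX$ to each context
$z$ and each masked position $i$. A forward pass at $z$ returns all of these
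distributions. We call $f$ \emph{$\delta$-accurate} for $p$ if
\[
\KL\big(p^i(\cdot\mid z)\,\|\,f^i(\cdot\mid z)\big)\le\delta
\quad\text{for all $z$ with $p(z)>0$ and all masked $i$,}
\]
and \emph{exact} if this holds with $\delta=0$. Training controls only an
average. Let $X\sim p$, let $\Pi$ be an independent uniform permutation, and let
$Z_k$ reveal $X$ at positions $\Pi_1,\dots,\Pi_k$. The \emph{training error} is
\[
\cE(p,f):=\sum_{k=0}^{L-1}\bE\,\KL\big(p^{\Pi_{k+1}}(\cdot\mid Z_k)\,\|\,
f^{\Pi_{k+1}}(\cdot\mid Z_k)\big).
\]
This is the usual masked diffusion loss minus its minimum value $H(p)$
\citep{ou}. A $\delta$-accurate predictor has $\cE(p,f)\le L\delta$.

\paragraph{Samplers.}
A \emph{sampler} is any randomized algorithm that makes an almost surely finite
number $T$ of adaptively chosen forward passes and outputs $Y\in\bX^L$. Its other
computations are unrestricted.

\begin{definition}
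A sampler is \emph{$(D,\veps,\delta)$-reliable} if, for every distribution $q$ on
$\bX^L$ and every predictor that is $\delta$-accurate for $q$, its output $Y$ can
be coupled with $X\sim q$ so that $\bP\{\dH(X,Y)>D\}\le\veps$. It is
\emph{$(D,\veps,\delta)$-sound} if in the same situations it satisfies the weaker
condition $\bP\{q(B_D(Y))=0\}\le\veps$.
\end{definition}

The \emph{instance complexity} $T^\star(p;D,\veps,\delta)$ is the least integer
$t\ge1$ such that some $(D,\veps,\delta)$-reliable sampler, run with some exact
predictor for $p$, has $\bP\{T>t\}\le\veps$. The sampler is chosen after $p$. It
may contain a full description of $p$ and be arbitrarily slow on other targets.
Throughout, for $0<\delta\le1$,
\[
w:=\log_2(64LV/\delta)\ge8 .
\]

\paragraph{Rate--distortion function.}
We use the finite-length form \citep{kv} of the rate--distortion function of
\citet{shannon}:
\[
R_p(D,\alpha):=\min\Big\{\log|\cC|:\ \varnothing\ne\cC\subseteq\bX^L,\
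\bP_{X\sim p}\big\{\min_{c\in\cC}\dH(X,c)>D\big\}\le\alpha\Big\}.
\]
Let $\iota_D(y):=-\log p(B_D(y))$, so that $\iota:=\iota_0$ is the surprisal.
Markov's inequality gives $R_p(0,\alpha)\le H(p)/\alpha$. For fixed
$\alpha\in(0,1)$, we have $R_p(0,\alpha)=(1+o(1))H(p)$ whenever $H(p)\to\infty$
and $\iota(X)/H(p)\to1$ in probability.

\section{Main results}

We first describe the decoder and state the characterization. We then turn to KL
error and to the role of precision.

\subsection{Entropy-paced decoding strategy}

\begin{algorithm}[t]
\caption{Entropy-paced decoding strategy}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} predictor $f$, KL budget $\kappa$, tolerance $D$, slack
$\theta$, test length $n\in\{1,2,\dots\}\cup\{\infty\}$
\State $\eta\gets\kappa/(8\Lambda)$, \ $\gamma\gets(\kappa\wedge1)/(8\Lambda)$, \
$b_0\gets0$, \ $Z_0\gets$ the fully masked context
\State Draw a uniform permutation $\Pi$ and independent uniform
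$U_0,\dots,U_{L-1}\in[0,1]$
\For{$k=0,\dots,L-1$}
\State \textbf{if} $U_k\le1/(1+b_k)$ \textbf{then} $g_k\gets f(\cdot\mid Z_k)$
\textbf{else} $g_k\gets g_{k-1}$ \Comment{New pass or reuse}
\State $\wh h_k\gets\avg_{i\in\cM_k}H(g_k^i)$, where $\cM_k$ is the set of masked
positions of $Z_k$
\State $b_{k+1}\gets(b_k+\gamma)/(1+\gamma\wh h_k/\eta)$ \Comment{Update the pace}
\State $\wh Y_k\gets Z_k$ with each $i\in\cM_k$ filled by the first mode of
$g^i_k$ \Comment{Greedy draft}
\State $Z_{k+1}\gets Z_k$ with position $\Pi_{k+1}$ drawn from $g_k^{\Pi_{k+1}}$
\State \textbf{if} $k+1\ge n$ and draft $\wh Y_{k+1-n}$ passes its test
\textbf{then return} $\wh Y_{k+1-n}$
\EndFor
\State \textbf{return} $Z_L$
\end{algorithmic}
\end{algorithm}

\paragraph{Decoding procedure.}
Algorithm~\ref{alg} keeps two features of the strategy of \citet{caili}: a
uniformly random order, and an entropy budget $\eta$ per pass. The number $1+b_k$
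acts as the current batch size, and its update has the fixed point
$b=\eta/\wh h$. Two features are new.

First, passes occur at random times and the batch size can grow only slowly. As a
result, an occasional overconfident prediction does not receive too much weight
on average.

Second, the decoder compares each greedy draft with the tokens sampled after it.
The draft $\wh Y_j$ \emph{passes its test} if it differs from $Z_{j+n}$ in at
most $(1-\theta/4)nD/L$ of the positions $\Pi_{j+1},\dots,\Pi_{j+n}$. Drafts and
tests use no extra forward passes. Setting $n=\infty$ turns the tests off.

\subsection{Theoretical guarantee}

\begin{theorem}[Source coding theorem]\label{thm:main}
Let $D\in[0,L]$, $\veps\in(0,1/4)$, $\theta\in(0,1/2]$ and
$0<\delta\le\veps^2/(512L)$. For every distribution $p$ on $\bX^L$,
\[
\frac{\veps}{w}\,R_p(D,4\veps)\ \le\ T^\star(p;D,\veps,\delta)\ \le\
\frac{C\Lambda^2}{\theta^2\veps^2}
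\Big(R_p\big((1-\theta)D,\veps/2\big)+\log\frac L\veps\Big).
\]
The upper bound is attained by Algorithm~\ref{alg} with parameters that do not
depend on $p$.
\end{theorem}

The two inequalities are special cases of the next two theorems.

\begin{theorem}[Converse]\label{thm:converse}
Let $\delta\in(0,1]$ and $t\ge1$. Run a sampler with an exact predictor for an
arbitrary distribution $p$.
\begin{enumerate}
\item[(i)] If the sampler is $(D,\veps,\delta)$-sound, then
$\bP\{T\le t\text{ and }\iota_D(Y)\ge2wt\}\le2\veps$.
\item[(ii)] If it is $(D,\veps,\delta)$-reliable and $\bP\{T>t\}\le\alpha$, then
$R_p(D,\veps+\alpha+2\beta)\le wt/\beta$ for all $\beta\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Achievability]\label{thm:lossy}
Let $D,\veps,\theta$ be as in Theorem~\ref{thm:main} and put $\beta=\veps/16$.
Run Algorithm~\ref{alg} with $\kappa=\beta^2$ and
$n=\lceil32\theta^{-2}(L/D)\log(L/\beta)\rceil$, where $n=\infty$ if $D=0$.
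Suppose $\cE(p,f)\le\veps^2/512$. Then the output $Y$ can be coupled with
$X\sim p$ so that $\bP\{\dH(X,Y)>D\}\le\veps$. Moreover, for every $\alpha\ge0$,
with probability at least $1-\alpha-\veps/2$,
\[
T\le\frac{C\Lambda^2}{\theta^2\veps^2}
\Big(R_p\big((1-\theta)D,\alpha\big)+\log\frac L\veps\Big).
\]
\end{theorem}

Theorem~\ref{thm:main} follows by taking $\alpha=\beta=\veps$ in
Theorem~\ref{thm:converse}(ii) and $\alpha=\veps/2$ in Theorem~\ref{thm:lossy}.
Leaving $\alpha$ free, with $\beta=\veps$ in Theorem~\ref{thm:converse}(ii),
compares the running times at every quantile.

\begin{corollary}[Instance optimality]
Suppose some $((1-\theta)D,\veps,\delta)$-reliable sampler, given an exact
predictor for $p$, uses at most $t\ge1$ passes with probability at least
$1-\alpha$. Then the decoder of Theorem~\ref{thm:lossy}, given any $f$ with
$\cE(p,f)\le\veps^2/512$, uses at most
$C\Lambda^2\theta^{-2}\veps^{-2}\big(wt/\veps+\log(L/\veps)\big)$ passes with
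probability at least $1-\alpha-4\veps$.
\end{corollary}

We note four consequences, for constant $\veps,\theta$ and $\delta=1/\mathrm{poly}(L)$.
\begin{itemize}
\item \emph{Weak dependence gives no speedup to a reliable sampler.} At $D=0$,
every target with concentrated surprisal costs $\wt\Theta(1+H(p))$ passes. This
includes product distributions and mixing Markov chains. Any saving beyond
logarithmic factors must give up accuracy on some other target.
\item \emph{A pass produces $O(\Lambda)$ bits.} Part (i) of
Theorem~\ref{thm:converse} assumes nothing about the output distribution, so it
also covers greedy and low-temperature decoding. A sound sampler rarely produces,
within $t$ passes, a sequence whose surprisal exceeds $2wt$. The factor $w$ is of
the right order: for the uniform distribution with $V=L$, sequential sampling
produces $\log L$ nats per pass.
\item \emph{A tolerance can change the cost abruptly.} Let $X$ be one of $e^m$
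binary templates with each bit flipped independently with a constant probability
$d<1/2$. By the Chernoff bound, $R_p((1+\theta)dL,\alpha)\le m$ for large $L$,
while every ball of radius $(1-\theta)dL$ has mass at most $e^{-\theta^2dL/2}$.
The cost therefore falls from $\wt\Theta(L)$ to $\wt O(1+m)$ as $D/L$ crosses
$d$. The decoder achieves this without knowing $d$ or $m$.
\item \emph{The two halves use opposite assumptions on the predictor.} The
converse lets the competitor fail unless the predictor is accurate at every
context. Our decoder needs accuracy only on average.
\end{itemize}

\subsection{Connection to the KL guarantee for entropy-based decoding}

An \emph{unmasking decoder} has a random seed $\omega$. In each iteration it calls
the predictor at the current context and chooses a nonempty set of masked
positions as a function of $\omega$ and everything seen so far. It then fills
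these positions independently from the predicted marginals. This class contains
the strategies of \citet{caili} and \citet{benhamu}. It also contains
Algorithm~\ref{alg} with $n=\infty$ and $\omega=(\Pi,U)$, because the time of the
next pass does not depend on the tokens drawn since the last one.

Let $p_{Y\mid\omega}$ be the output law given the seed, and let $T(x,\omega)$ be
the number of passes on the run that produces $x$. As in the analyses of
\citet{caili} and \citet{wen}, we average this cost over $X\sim p$, independent
of $\omega$.

\begin{theorem}\label{thm:kl}
For every $p$, every $f$ and every $\kappa>0$, Algorithm~\ref{alg} with
$n=\infty$ satisfies
\[
\bE_\omega\KL(p\,\|\,p_{Y\mid\omega})\le2\cE(p,f)+\kappa,\qquad
\bE\,T(X,\omega)\le\frac{32\Lambda H(p)}{\kappa}
+64\Lambda^2\Big(1+\frac{1+\cE(p,f)}{\kappa}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:kl-lower}
Let $\delta\in(0,1]$. Suppose an unmasking decoder satisfies
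$\bE_\omega\KL(q\,\|\,p_{Y\mid\omega})\le\kappa$ for every $q$ and every
predictor that is $\delta$-accurate for $q$. Then, with an exact predictor for
any $p$ of positive entropy,
\[
\bE\,T(X,\omega)\ge(1-\zeta)^2\,\frac{H(p)}{2(\kappa+3w)},\qquad
\text{where }\ \zeta:=\frac{\bE|\iota(X)-H(p)|}{2H(p)} .
\]
\end{theorem}

Hence, for $\kappa\ge1$ and $\delta=1/(4L)$, the optimal cost is
$\wt\Theta(1+H(p)/\kappa)$ on every target with $\zeta\le1/2$. No choice of order
or confidence score improves on it. This range includes $\kappa$ proportional to
$L$, which is a constant error per token. The constant $2$ in
Theorem~\ref{thm:kl-lower} is sharp (Remark~\ref{rem:sharp}).

\subsection{Effect of predictor precision}

The converse depends on $\delta$ only through $\log(1/\delta)$, so one might
expect it to hold at $\delta=0$. It does not. With exact real numbers, a generic
distribution can be verified from very few answers.

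\begin{proposition}\label{prop:exact}
There is a distribution $p$ on $\{0,1\}^L$ with $\max_xp(x)\le2^{1-L}$ such that
$T^\star(p;0,\veps,0)\le C\veps^{-1}\log(L/\veps)$ for every $\veps\in(0,1/4)$.
\end{proposition}

This target has $R_p(0,1/2)\ge(L-2)\log2$. The sampler, given in
Appendix~\ref{app:exact}, tests real numbers for equality. By
Theorem~\ref{thm:converse}, its speed cannot be matched once an
inverse-polynomial error in the predictor must be tolerated.

\section{Analysis}

This section proves Theorems~\ref{thm:converse}, \ref{thm:kl} and
\ref{thm:lossy}, in that order. Theorem~\ref{thm:kl-lower} is proved in
Appendix~\ref{app:kl-lower}.

\subsection{Preliminary facts}

The following two lemmas are proved in Appendix~\ref{app:lemmas}. The first
compares entropies without any calibration assumption, and the second collects
standard tail bounds.

\begin{lemma}\label{lem:entropy}
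For distributions $P,Q$ on $\bX$ and any $c\in\bX$,
\[
H(P)\le2H(Q)+2\Lambda\min\{\KL(P\|Q),\KL(Q\|P)\}+\tfrac1L,\qquad
H(P)\le\Lambda(1-P(c))+\tfrac1L .
\]
\end{lemma}

\begin{lemma}\label{lem:tails}
Let $a,r,\mu>0$.
\begin{enumerate}
\item[(a)] Let $N$ be a sum of finitely many adapted indicators, and let $A$ be
the sum of their conditional means given the past. Then
$\bP\{N\ge2A+r\}\le e^{-r}$ and $\bP\{A\ge2N+2r\}\le e^{-r}$. For
$0\le\mu'\le\mu$, we also have $\bP\{A\ge\mu',\,N\le\mu'-a\}\le e^{-a^2/(2\mu)}$.
\item[(b)] Let $N$ be hypergeometric. If $\bE N\ge\mu$, then
$\bP\{N\le\mu-a\}\le e^{-a^2/(2\mu)}$. If $\bE N\le\mu$, then
$\bP\{N\ge\mu+a\}\le e^{-a^2/(2(\mu+a))}$.
\end{enumerate}
\end{lemma}

\paragraph{Free and forced runs.}
The \emph{free run} of Algorithm~\ref{alg} performs all $L$ steps, ignoring the
instruction to return a draft. The \emph{forced run} does the same, but copies
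each token from a sequence $X\sim p$ independent of $\omega=(\Pi,U)$. In either
run, let $\cF_k$ be generated by $Z_0,\dots,Z_k$ and $U_0,\dots,U_{k-1}$, and let
$\cG_k$ be generated by $\cF_k$ and $U_k$. Then $g_k$, $\wh h_k$, $b_{k+1}$ and
$\wh Y_k$ are $\cG_k$-measurable, and $\Pi_{k+1}$ is uniform on $\cM_k$ given
$\cG_k$. In the forced run, given $\cG_k$, the sequence $X$ has law
$p(\cdot\mid Z_k)$ and is independent of the remaining order.

\paragraph{Number of passes.}
The update of $b_k$ gives
$1+b_{k+1}\ge(1+b_k+\gamma)/(1+\gamma\wh h_k/\eta)$. Since $\gamma\le1/8$,
\[
\log(1+b_{k+1})-\log(1+b_k)\ge\frac{\gamma}{2(1+b_k)}-\frac{\gamma\wh h_k}{\eta}.
\]
Also $1+b_k\le1+\gamma L\le L$. Summing shows that, on every path and for every
$m\le L$,
\begin{equation}\label{eq:passes}
\sum_{k<m}\frac1{1+b_k}\le\frac{2\log L}{\gamma}+\frac2\eta\sum_{k<m}\wh h_k .
\end{equation}
The left side is the sum of the conditional probabilities of a pass in the first
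$m$ steps.

\subsection{Proof of Theorem~\ref{thm:converse}}\label{sec:converse}

\paragraph{Step 1: Plant a codebook drawn from the target.}
Let $f$ be the given exact predictor for $p$. Draw $N$ independent codewords from
$p$ and let $q$ be their empirical distribution. Call a context $z$
\emph{exposed} if $q(z)>0$ and
$\KL(q^i(\cdot\mid z)\,\|\,f^i(\cdot\mid z))>\delta$ for some masked $i$. Let
$f_q$ return the conditionals of $q$ at exposed contexts and agree with $f$
everywhere else. By construction, $f_q$ is $\delta$-accurate for $q$.

\begin{lemma}\label{lem:plant}
Fix a context $z$ and let $n_z$ be the number of codewords in $[z]$. If
$n_z\ge1$, then $\bP\{z\text{ is exposed}\mid n_z\}\le LV/(\delta n_z)$.
Moreover,
\[
\sum_{r=1}^\infty\bP_{N=2^r}\{z\text{ is exposed}\}\le w .
\]
\end{lemma}

\begin{proof}
A context with $n_z=0$ is not exposed, so we may assume $p(z)>0$. Given
$n_z\ge1$, the distribution $q^i(\cdot\mid z)$ is the empirical distribution of
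$n_z$ independent draws from $p^i(\cdot\mid z)=f^i(\cdot\mid z)$. Its expected
$\chi^2$ divergence from $p^i(\cdot\mid z)$ is at most $(V-1)/n_z$. The first
claim follows from $\KL\le\chi^2$, Markov's inequality and a union bound over
$i$.

Put $u=Np(z)$ and $A=2LV/\delta$. As $n_z$ is binomial, $\bP\{n_z\ge1\}\le u$ and
$\bE[\ind\{n_z\ge1\}/n_z]\le\bE[2/(n_z+1)]\le2/u$. Thus $z$ is exposed with
probability at most $\min\{1,u,A/u\}$. Now sum over $u=2^rp(z)$. The terms with
$u\le1$ total at most $2$, and so do those with $u\ge A$. At most $\log_2A+1$
terms remain, and $\log_2A+5=w$.
\end{proof}

\paragraph{Step 2: Couple the two executions.}
Let $(T,Y)$ be the cost and output of the sampler with predictor $f$.
Independently, choose $r$ uniformly from $\{1,\dots,m\}$ and draw a codebook of
size $2^r$. Let $Y'$ be the output with predictor $f_q$ and the same internal
randomness. If no query of the first execution is exposed, the executions are
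identical. These queries are independent of the codebook. Hence, by
Lemma~\ref{lem:plant}, for every value of the internal randomness with $T\le t$,
\begin{equation}\label{eq:couple}
\bP\{Y'\ne Y\mid\text{internal randomness}\}\le wt/m .
\end{equation}

\paragraph{Step 3: Use soundness.}
Take $m=\lceil2wt\rceil+4$. Since $wt\ge8$, we have $m\log2\le2wt$. Let $E$ be
the event in part (i). On $E$ we have $p(B_D(Y))\le2^{-m}$, so the codebook meets
$B_D(Y)$ with conditional probability at most
$m^{-1}\sum_{r\le m}2^{r-m}\le2/m$. With \eqref{eq:couple}, this gives
\[
\veps\ge\bP\{q(B_D(Y'))=0\}\ge\bP(E)\Big(1-\frac{wt+2}{m}\Big)\ge\frac{\bP(E)}2 .
\]
This proves (i).

\paragraph{Step 4: Turn a reliable sampler into a source code.}
Take $m=\lceil wt/\beta\rceil$. For each codebook, reliability provides a coupling
of $Y'$ with $X\sim q$. Draw $X$ from this coupling, given the codebook and $Y'$.
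Then $X$ is always a codeword, and its unconditional law is $p$. By
\eqref{eq:couple},
\[
\bP\{\dH(X,Y)>D\}\le\veps+\alpha+\beta .
\]
Let $\nu$ be the law of $Y$. Since $Y$ is independent of the codebook,
\[
\bP\{X=x,Y=y\}\le\bP\{x\text{ is a codeword}\}\,\nu(y)\le2^mp(x)\nu(y).
\]
Therefore $s(x):=\bP\{\dH(X,Y)\le D\mid X=x\}\le2^m\nu(B_D(x))$.

We finish by Shannon's random coding argument. Let
$\lambda=\lceil\log(1/\beta)\rceil$, and let $\cC$ consist of $2^m\lambda$
independent draws from $\nu$. The expected $p$-mass at distance more than $D$ from
$\cC$ is at most
\[
\bE\,e^{-\lambda s(X)}\le\bE[1-s(X)]+e^{-\lambda}\le\veps+\alpha+2\beta ,
\]
where the first inequality uses convexity on $[0,1]$. Some realization of $\cC$
does at least this well. As $\lambda\le1/\beta$ and $wt\ge8$, it satisfies
$\log|\cC|\le(wt/\beta+1)\log2+\log(1/\beta)\le wt/\beta$. This proves (ii).
\qed

\subsection{Proof of Theorem~\ref{thm:kl}}\label{sec:kl}

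We work in the forced run and may assume $\cE:=\cE(p,f)<\infty$. Then
$f^i(\cdot\mid z)$ is positive on the support of $p^i(\cdot\mid z)$ whenever
$p(z)>0$, so all the quantities below are finite.

\paragraph{Step 1: Express the KL error along the run.}
Write $p_k^i=p^i(\cdot\mid Z_k)$ and define
\[
h_k=\avg_{i\in\cM_k}H(p^i_k),\qquad
s_k=\avg_{i\in\cM_k}\KL(p^i_k\,\|\,g_k^i),\qquad
e_k=\avg_{i\in\cM_k}\KL\big(p^i_k\,\|\,f^i(\cdot\mid Z_k)\big).
\]
The chain rule and the uniformity of $\Pi_{k+1}$ give
\[
H(p)=\sum_k\bE h_k,\qquad
K:=\bE_\omega\KL(p\,\|\,p_{Y\mid\omega})=\sum_k\bE s_k,\qquad
\cE=\sum_k\bE e_k .
\]

\paragraph{Step 2: Separate training error from the cost of reuse.}
Define $s_k^-$ like $s_k$, with $g_{k-1}$ in place of $g_k$, and put $s_0^-=0$.
For $k\le L-2$, the sum $h_{k+1}+s^-_{k+1}$ is the conditional expectation of
$\avg_{i\in\cM_{k+1}}(-\log g_k^i(X^i))$ given $\cF_{k+1}$. Removing a uniformly
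random position preserves the expectation of this average. So its conditional
expectation given $\cG_k$ is $h_k+s_k$, and
\begin{equation}\label{eq:stale}
\bE[s^-_{k+1}\mid\cG_k]=s_k+\Delta_k,\qquad
\Delta_k:=h_k-\bE[h_{k+1}\mid\cG_k]\ge0 .
\end{equation}
Here $\Delta_k\ge0$ because conditioning reduces entropy on average.

Let $\Phi_k=\bE[b_ks_k^-]$. A pass occurs at step $k$ with probability
$1/(1+b_k)$ given $\cF_k$, so
\[
\bE[(1+b_k)s_k]=\Phi_k+\bE e_k .
\]
By \eqref{eq:stale} and $b_{k+1}\le b_k+\gamma$, for $k\le L-2$,
\[
\Phi_{k+1}\le\bE[(b_k+\gamma)s_k]+\bE[b_{k+1}\Delta_k]
=\Phi_k+\bE e_k-(1-\gamma)\bE s_k+\bE[b_{k+1}\Delta_k].
\]
Sum these inequalities, and use $\Phi_0=0$ and
$\bE s_{L-1}\le\Phi_{L-1}+\bE e_{L-1}$. We obtain
\begin{equation}\label{eq:K}
(1-\gamma)K\le\cE+G,\qquad G:=\sum_{k=0}^{L-2}\bE[b_{k+1}\Delta_k].
\end{equation}

\paragraph{Step 3: Bound the cost of reuse by a logarithmic potential.}
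Put $a_{j,k}=\prod_{l=j}^k(1+\gamma\wh h_l/\eta)^{-1}$, with empty products equal
to $1$. These weights are $\cG_k$-measurable and nonincreasing in $k$. Unrolling
the update of $b_k$, and using
$(\gamma\wh h_j/\eta)a_{j,k}=a_{j+1,k}-a_{j,k}$, gives
\begin{equation}\label{eq:weights}
b_{k+1}=\gamma\sum_{j=0}^ka_{j,k},\qquad
\gamma\sum_{j=0}^k\wh h_ja_{j,k}\le\eta .
\end{equation}
Let $v_k=h_k+1/L$ and $\lambda_k=\log v_k-\bE[\log v_{k+1}\mid\cG_k]$. Jensen's
inequality and $\Delta_k\ge0$ give $\lambda_k\ge0$. Telescoping gives
\begin{equation}\label{eq:logsum}
\sum_{k=0}^{L-2}\bE\lambda_k\le\log(1+L\log V)\le\Lambda .
\end{equation}

Fix $j\le L-2$. Let $(\pi_t)_{t=j}^{L-1}$ be the random probability vector with
$\sum_{t>k}\pi_t=a_{j,k}$ for $j\le k\le L-2$. Summation by parts yields
\[
\sum_{k=j}^{L-2}a_{j,k}(v_k-v_{k+1})=v_j\sum_t\pi_t\Big(1-\frac{v_t}{v_j}\Big),
\qquad
\sum_{k=j}^{L-2}a_{j,k}\log\frac{v_k}{v_{k+1}}=\sum_t\pi_t\log\frac{v_j}{v_t}.
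\]
Use $1-y\le1$ and $1-y\le\log(1/y)$, and condition on $\cG_j$. With
$\Gamma_j:=\bE\big[\sum_{k=j}^{L-2}a_{j,k}\lambda_k\mid\cG_j\big]\ge0$, we find
\[
\bE\Big[\sum_{k=j}^{L-2}a_{j,k}\Delta_k\Bigm|\cG_j\Big]
\le v_j\,(1\wedge\Gamma_j)\le2\wh h_j\Gamma_j+2\Lambda s_j+\frac2L .
\]
The last step uses $v_j\le2\wh h_j+2\Lambda s_j+2/L$, from
Lemma~\ref{lem:entropy}. Multiply by $\gamma$, sum over $j$ and take
expectations. By \eqref{eq:weights} and \eqref{eq:logsum},
\[
G\le2\sum_{k=0}^{L-2}\bE\Big[\lambda_k\,\gamma\sum_{j\le k}\wh h_ja_{j,k}\Big]
+2\gamma\Lambda K+2\gamma\le2\eta\Lambda+2\gamma\Lambda K+2\gamma .
\]
Our parameters satisfy $\gamma+2\gamma\Lambda\le1/2$ and
$2\eta\Lambda+2\gamma\le\kappa/2$. So \eqref{eq:K} gives $K\le2\cE+\kappa$.

\paragraph{Step 4: Bound the expected number of passes.}
Lemma~\ref{lem:entropy} also gives $\wh h_k\le2h_k+2\Lambda s_k+1/L$. By
\eqref{eq:passes},
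\[
\bE\,T(X,\omega)\le\frac{16\Lambda\log L}{\kappa\wedge1}
+\frac{16\Lambda}{\kappa}\big(2H(p)+2\Lambda K+1\big).
\]
Substituting $K\le2\cE+\kappa$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lossy}}

Let $R=R_p((1-\theta)D,\alpha)$ and let $\cC$ attain it. The decoder never sees
$\cC$. We show that its drafts nevertheless predict tokens almost as well as the
best element of $\cC$. Put
\[
d=D/L,\qquad r=R+\log(1/\beta),\qquad
\mu_0=128\,\theta^{-2}\big(R+\log(L/\beta)\big).
\]
If $D>0$, let $m=\lceil\mu_0/d\rceil$ and $\mu=md$. Then $n\le m$ and
$\mu_0\le\mu\le\mu_0+1$. If $D=0$, let $m=\infty$ and $\mu=\mu_0$.

\paragraph{Step 1: Couple the free and forced runs.}
Theorem~\ref{thm:kl} bounds the expected KL error of the free run by $2\beta^2$.
By Pinsker's and Jensen's inequalities, there is $X\sim p$, independent of
$\omega$, that equals the final sequence of the free run except with probability
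$\beta$. When it does, the two runs are identical.

Below we exclude seven further events of probability at most $\beta$ each,
analyzing each one in whichever run is convenient. The total excluded probability
is then at most $8\beta=\veps/2$. In Steps 3 and 4 we also assume that the
element $c(X)\in\cC$ nearest to $X$ is within distance $(1-\theta)D$. This fails
with probability at most $\alpha$.

\paragraph{Step 2: Show that the tests are correct.}
In the forced run, let $\rho_k=\dH(\wh Y_k,X)/(L-k)$. Call draft $k$ \emph{good}
if $\rho_k\le(1-\theta/2)d$ and \emph{bad} if $\rho_k>d$. All errors of the draft
lie in $\cM_k$. Given $X$ and $\cG_k$, the count in its test is therefore
hypergeometric with mean $n\rho_k$. Apply Lemma~\ref{lem:tails}(b) with
$a=\theta nd/4$. A good draft fails, or a bad draft passes, with probability at
most $e^{-\theta^2nd/32}\le\beta/L$. We exclude the event that this happens for
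some $k$.

A draft at distance more than $D$ from $X$ is bad, and if no draft passes then
the output is $X$. Hence $\bP\{\dH(X,Y)>D\}\le2\beta\le\veps$.

\paragraph{Step 3: Show that a good draft appears early.}
Assume in this step that $2m\le L$. Let $N$ count the steps $k<m$ at which the
new token differs from the draft $\wh Y_k$. For $c\in\cC$, let $N_c$ count the
steps $k<m$ at which it differs from $c$.

First consider the free run and fix $c$. Let $\xi_k\in\{-1,0,1\}$ be the
contribution of step $k$ to $N-N_c$. The draft uses a mode of the distribution
from which the token is drawn, so
$\bP\{\xi_k=1\mid\cG_k\}\le\bP\{\xi_k=-1\mid\cG_k\}$. Since
$\cosh\lambda\le e^{\lambda^2/2}$, it follows that
\[
\bE\big[\exp(\lambda\xi_k-\lambda^2\xi_k^2/2)\mid\cG_k\big]\le1
\quad\text{for all }\lambda\ge0 .
\]
Also $\sum_k\xi_k^2\le N+N_c$. Take $\lambda=\theta/8$, and apply Markov's
inequality and a union bound over $\cC$. Except with probability $\beta$,
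\begin{equation}\label{eq:regret}
(1-\theta/16)N\le(1+\theta/16)N_c+8r/\theta\qquad\text{for all }c\in\cC .
\end{equation}

Now consider the forced run and condition on $X$. The count $N_{c(X)}$ is
hypergeometric with mean at most $(1-\theta)\mu$. By Lemma~\ref{lem:tails}(b),
$N_{c(X)}\le(1-7\theta/8)\mu$ except with probability
$e^{-\theta^2\mu/128}\le\beta$.

The indicators that make up $N$ have conditional means $\rho_k$. If no draft
$k<m$ is good, these sum to at least $(1-\theta/2)\mu$. By
Lemma~\ref{lem:tails}(a), except with probability $\beta$, either some draft
$k<m$ is good or $N\ge(1-5\theta/8)\mu$. In the second case \eqref{eq:regret}
would give
\[
(1-11\theta/16)\mu\le(1-13\theta/16)\mu+8r/\theta ,
\]
that is, $\mu\le64r/\theta^2<\mu_0$. This is impossible, so some draft $k<m$ is
good. Its test is complete after $k+n\le2m$ steps, and it passes by Step 2.

\paragraph{Step 4: Count the passes.}
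By Step 3, the decoder performs at most $m'=L\wedge2m$ steps. Let $N'_c$ count
the disagreements with $c$ among the first $m'$ tokens. In the forced run, given
$X$, the count $N'_{c(X)}$ is hypergeometric with mean at most $m'd\le2\mu$. So
$N'_{c(X)}\le4\mu$ except with probability $e^{-\mu/2}\le\beta$.

In the free run, step $k$ disagrees with $c$ with conditional probability
$u_k(c)=\avg_{i\in\cM_k}(1-g_k^i(c^i))$. By Lemma~\ref{lem:tails}(a) and a union
bound, except with probability $\beta$ we have
$\sum_{k<m'}u_k(c)\le2N'_c+2r$ for all $c\in\cC$. Lemma~\ref{lem:entropy} gives
$\wh h_k\le\Lambda u_k(c)+1/L$ for every $c$. Choosing $c=c(X)$ yields
\[
\sum_{k<m'}\wh h_k\le\Lambda(8\mu+2r)+1 .
\]
Finally, apply Lemma~\ref{lem:tails}(a) to the indicators of the passes. By
\eqref{eq:passes} with $\gamma=\eta=\beta^2/(8\Lambda)$, except with probability
$\beta$,
\[
T\le\frac{32\Lambda}{\beta^2}\big(\log L+\Lambda(8\mu+2r)+1\big)+\log\frac1\beta
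\le\frac{C\Lambda^2\mu_0}{\beta^2}.
\]
This is the claimed bound. \qed

\section{Discussion}

For samplers that must be accurate without prior knowledge, the number of forward
passes needed for a distribution is its rate--distortion function, up to
logarithmic factors. One confidence-based decoder attains this number on all
distributions at once. In particular, the entropy in the bound of \citet{caili}
reflects the sampling problem itself, and not only their decoder or its analysis.

Several questions remain. Our bounds differ by logarithmic factors and by a power
of $1/\veps$, and Theorem~\ref{thm:kl-lower} does not determine the dependence on
$\kappa$ below $1$. The converse uses reliability against unstructured codebooks.
It does not rule out faster samplers for a restricted class of targets, and it
would be useful to know which restrictions suffice. The converse also uses the
fact that one pass examines one masked context. It does not apply to an
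autoregressive verifier, which scores all prefixes of a draft at once, or to
uniform and Gaussian diffusion.

\appendix

\section{Proof of auxiliary lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:entropy}}

Let $Q'(a)=\max\{Q(a),e^{-\Lambda}\}$, so that $\sum_aQ'(a)\le1+1/L$. Gibbs'
inequality gives
\[
H(P)\le\sum_aP(a)\log\frac1{Q'(a)}+\frac1L .
\]
Taking $Q$ to be the point mass at $c$ proves the second claim. For the first,
use $P\le2Q+2(\sqrt P-\sqrt Q)^2$ and $0\le\log(1/Q')\le\Lambda\wedge\log(1/Q)$
to get
\[
H(P)\le2H(Q)+2\Lambda\sum_a\big(\sqrt{P(a)}-\sqrt{Q(a)}\big)^2+\frac1L .
\]
The last sum equals $2-2\sum_a\sqrt{P(a)Q(a)}\le-2\log\sum_a\sqrt{P(a)Q(a)}$. By
Jensen's inequality, this is at most the KL divergence in either direction. \qed

\subsection{Proof of Lemma~\ref{lem:tails}}

An indicator $I$ with conditional mean $\rho$ has conditional moment generating
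function at most $\exp((e^\lambda-1)\rho)$. Hence
$\bE\exp(\lambda N-(e^\lambda-1)A)\le1$ for all real $\lambda$. The three bounds
in (a) follow from Markov's inequality with $\lambda=1$, $\lambda=-1$ and
$\lambda=-a/\mu$. For the third, use $1-e^{-x}\ge x-x^2/2$ for $x\ge0$.

By Theorem 4 of \citet{hoeffding}, the moment generating function of a
hypergeometric variable is at most that of the binomial variable with the same
number of draws and the same mean. The bounds in (b) are then the usual Chernoff
bounds. \qed

\section{Proof of Theorem~\ref{thm:kl-lower}}\label{app:kl-lower}

Let $f$ be the exact predictor and write $H=H(p)$. For a fixed seed, the decoder
with predictor $f$ defines a tree of contexts of depth at most $L$. The children
of a node $z$ partition $[z]$. Let $P(z)$ be the probability that the decoder
visits $z$. For a sequence $X$, let $Z_0,\dots,Z_T$ be its path in the tree, now
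indexed by passes. Put
\[
I_t=-\log p(Z_t),\qquad a_t=I_t\wedge H .
\]
For $u\in[0,H]$, define the overshoot $o(u)=a_t-u$ if $a_{t-1}\le u<a_t$, and
$o(u)=0$ if $u\ge a_T$. We show that $\bE\,o(u)\le\kappa+3w$ for each $u$.

\paragraph{Step 1: Plant a codebook just above level $u$.}
Construct $q$ and $f_q$ as in Section~\ref{sec:converse}, independently of the
seed, with $N=\lceil e^uL^3V^2/\delta\rceil$. Draw $X\sim q$. Unconditionally,
$X$ has law $p$ and is independent of the seed. Let $\sigma$ be the first $t$ at
which $Z_t$ is exposed, or $\sigma=T$ if there is none.

Let $F$ be the event that some $Z_t$ with $t<T$ and $I_t\le u$ is exposed. At each
depth, at most $e^u$ nodes have $p(z)\ge e^{-u}$. For each node,
Lemma~\ref{lem:plant} gives
\[
\bP\{X\in[z],\ z\text{ is exposed}\}
=\bE\Big[\frac{n_z}N\ind\{z\text{ is exposed}\}\Big]\le\frac{LV}{\delta N}.
\]
Hence $\bP(F)\le1/(LV)$. Since $o(u)\le H\le LV$, we get $\bE[o(u)\ind_F]\le1$.
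Outside $F$, if $o(u)>0$ then $I_\sigma\ge u+o(u)$. It follows that
\begin{equation}\label{eq:over}
\bE(I_\sigma-\log N)_+\ge\bE\,o(u)-1-\log(2L^3V^2/\delta).
\end{equation}

\paragraph{Step 2: Charge the overshoot to the KL error.}
Fix the seed and the codebook. Cutting the tree at the first exposed node on each
path partitions $\bX^L$ into cells $[z]$. The predictors $f_q$ and $f$ agree at
all strict ancestors of these nodes, so the decoder with predictor $f_q$ gives
the cell $[z]$ probability $P(z)$. Apply the data processing inequality and
average over the seed and the codebook:
\[
\kappa\ge\bE\log\frac{q(Z_\sigma)}{P(Z_\sigma)}
\ge\bE\Big(\log\frac{q(Z_\sigma)}{p(Z_\sigma)}\Big)_+
-\bE\Big(\log\frac{p(Z_\sigma)}{q(Z_\sigma)}\Big)_+
-\bE\log\max_t\frac{P(Z_t)}{p(Z_t)} .
\]
The first term is at least $\bE(I_\sigma-\log N)_+$, because
$q(Z_\sigma)\ge1/N$. The second is at most $\bE[p(Z_\sigma)/q(Z_\sigma)]\le1$.
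The third depends only on $X$ and the seed. Under $X\sim p$, the ratio
$P(Z_t)/p(Z_t)$ is a nonnegative supermartingale that starts at $1$. Its maximum
exceeds $e^s$ with probability at most $e^{-s}$, so the third term is at most
$1$. Together with \eqref{eq:over}, this gives
\[
\bE\,o(u)\le\kappa+3+\log(2L^3V^2/\delta)\le\kappa+3w .
\]

\paragraph{Step 3: Average over the level.}
On each path,
$\int_0^Ho(u)\,\mathrm du=\frac12\sum_{t=1}^T(a_t-a_{t-1})^2\ge a_T^2/(2T)$. By
the Cauchy--Schwarz inequality,
\[
H(\kappa+3w)\ge\bE\frac{a_T^2}{2T}\ge\frac{(\bE a_T)^2}{2\,\bE T}.
\]
Finally, $\bE a_T=\bE[\iota(X)\wedge H]=(1-\zeta)H$. \qed

\begin{remark}\label{rem:sharp}
Suppose $\kappa>L\delta$ and put $B=1+\lfloor2(\kappa-L\delta)/\log V\rfloor$.
Unmask in random order, with a pass at step $0$ and at all steps in a uniformly
random residue class modulo $B$. By \eqref{eq:stale}, each $\bE\Delta_k$ enters
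the KL error once for every later step before the next pass. On average there are
at most $(B-1)/2$ such steps. Since $\sum_k\bE\Delta_k\le\log V$, the error is at
most $L\delta+(B-1)(\log V)/2\le\kappa$ on every target. The cost is at most
$2+L\log V/(2(\kappa-L\delta))$. For uniform $p$, this matches
Theorem~\ref{thm:kl-lower} within a factor $1+o(1)$ when
$w+L\delta\ll\kappa\ll H(p)$.
\end{remark}

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

Choose numbers $a_x\in[1,2]$, $x\in\{0,1\}^L$, that are algebraically independent
over $\mathbb Q$. Set $p(x)=a_x/\sum_ya_y\le2^{1-L}$. Sums of the $a_x$ over
disjoint nonempty sets are again algebraically independent. So the probabilities
of any $n$ disjoint nonempty sets generate a field of transcendence degree at
least $n-1$.

\paragraph{Step 1: Define the sampler.}
The \emph{level} of a context is its number of revealed tokens. Let
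$k_0=\lceil8\log(96/\veps)\rceil$. Define $k'=\lceil3k/4\rceil$ for $k>k_0$ and
$k'=k-1$ for $1\le k\le k_0$. Let $\mathcal K$ consist of the positive terms of
the decreasing sequence $L,L',L'',\dots$, so that
$|\mathcal K|\le C\log(L/\veps)$.

For each $k\in\mathcal K$, the sampler queries $s=\lceil2/\veps\rceil$
independent uniform contexts of level $k-1$. If every answer equals the
conditionals of $p$, it outputs a sample from its stored copy of $p$. Otherwise
it samples one token per pass. On $p$ it uses $s|\mathcal K|$ passes.

To prove reliability, fix any $q$ with an exact predictor. Let $\tau_k$ be the
fraction of level-$k$ contexts with $q(z)\ne p(z)$, so $\tau_0=0$. Let $\beta_k$
be the fraction of level-$(k-1)$ contexts whose answer differs from the
conditionals of $p$. We claim that
\begin{equation}\label{eq:rigid}
\tau_k\le\tau_{k'}+\beta_k+3e^{-k/8}\,\ind\{k>k_0\}.
\end{equation}
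For $k\le k_0$ this is the chain rule: if $q(z)=p(z)$ and the answer at $z$
agrees, then $q$ and $p$ agree on every one-token extension of $z$.

\paragraph{Step 2: Prove the claim for $k>k_0$.}
We use one fact about rank. Suppose a finite group of invertible linear maps acts
transitively, up to signs, on a finite family of linear forms of rank $\varrho$.
Then any subfamily containing a fraction $1-b$ of the forms has rank at least
$(1-b)\varrho$. Indeed, the image of a basis under a random group element is a
basis, and on average $(1-b)\varrho$ of its members lie in the subfamily.

Fix a set $S$ of $k$ positions. Let $\tau(S)$ and $\beta(S)$ be the analogues of
$\tau_{k'}$ and $\beta_k$ among contexts whose revealed positions lie in $S$. On
the cube $\{0,1\}^S$, define $\varphi=q/p$ and $\psi=q-p$ from the marginals on
$S$.

Contexts of level $k-1$ inside $S$ are the edges of this cube. If the answer at an
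edge $z$ agrees with $p$, then $\varphi$ takes the value $q(z)/p(z)$ at both
endpoints. This also holds when $q(z)=0$. The differences along all edges form a
family of rank $2^k-1$, on which the symmetries of the cube act transitively. So
$\varphi$ lies in a subspace defined over $\mathbb Q$ of dimension at most
$\beta(S)2^k+1$.

Likewise, $\psi$ sums to zero over every level-$k'$ subcube with $q(z)=p(z)$. The
indicators of all level-$k'$ subcubes span the polynomials of degree at most $k'$.
By Hoeffding's inequality, this space has dimension
$\sum_{j\le k'}\binom kj\ge(1-e^{-k/8})2^k$. So $\psi$ lies in a subspace defined
over $\mathbb Q$ of dimension at most $(\tau(S)+e^{-k/8})2^k$.

The field generated by all values of $\varphi$ and $\psi$ has transcendence degree
at most the sum of these two dimensions. It contains
$p(x)=\psi(x)/(\varphi(x)-1)$ for every $x\in\{0,1\}^S$ with $q(x)\ne p(x)$. The
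number of such $x$ is therefore at most
$(\tau(S)+\beta(S)+e^{-k/8})2^k+2$. Dividing by $2^k$ and averaging over $S$
proves \eqref{eq:rigid}.

\paragraph{Step 3: Bound the error.}
Let $B=\sum_{k\in\mathcal K}\beta_k$. Summing \eqref{eq:rigid} gives
$\tau_L\le B+24e^{-k_0/8}\le B+\veps/4$. The total variation distance between $p$
and $q$ is at most $p\{x:q(x)\ne p(x)\}\le2\tau_L$. All answers agree with
probability at most $e^{-sB}$, and otherwise the output has law exactly $q$. The
total variation error of the sampler is thus at most
\[
e^{-sB}\Big(2B+\frac\veps2\Big)\le\frac2{es}+\frac\veps2\le\veps .
\]
Hence the sampler is $(0,\veps,0)$-reliable. \qed

\end{document}
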